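# Task imputation from two examples per task: nearly linear sample complexity in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

In multilinear multitask learning, the weight vectors of $PQ$ tasks form a $d\times P\times Q$ tensor, and we observe $m$ examples from each of $s$ random tasks. For $d=P=Q=n$ and multilinear rank $(r,r,r)$, the trace norm bounds of Wimalawarne, Sugiyama and Tomioka ask for about $rn^2$ examples at fixed accuracy. We give a polynomial-time estimator that needs $\tilde O(r^2n)$ examples, two from each observed task. For every $m\ge2$ and $r\le\sqrt n$, its expected excess risk is
$$\tilde O\left(\sqrt{\frac{rn}{s}}+\left(\frac{r^2n}{m^2s}\right)^{1/4}\right).$$
The labels are arbitrary, the loss is any convex Lipschitz function, and the input distribution may vary with the task. No incoherence or condition number is involved. We prove that the first term is necessary for every estimator on the unobserved tasks. A reduction and a low-degree bound give evidence that the second is necessary in polynomial time.

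## 1 Introduction

We consider supervised learning problems whose tasks carry two indices, such as a customer and a time period. This setting is called multilinear multitask learning (MLMTL) [1, 2]. If a tensor of weight vectors with low multilinear rank predicts well, we can hope to predict on tasks for which we have no data. This is called *task imputation*.

Wimalawarne, Sugiyama and Tomioka [1] bounded the excess risk of three tensor trace norms without assuming a model for the labels. For an $n\times n\times n$ tensor, all three bounds require about $rn^2$ examples. Progress on the exponent has come from the special case of tensor completion. Norms with no known efficient algorithm reach a nearly linear number of entries [3]. Efficient methods for independently sampled entries need about $n^{3/2}$ [4, 5, 6], and this exponent is conjectured to be optimal in the presence of noise [4]. Luo, Ma, Stephan and Zhu [7] recently obtained a nearly linear bound by sampling pairs of entries from a common fiber. Their data must come from an incoherent, well-conditioned low-rank tensor, possibly with Gaussian noise.

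Table 1: Number of examples used by polynomial-time methods at fixed accuracy, for an $n\times n\times n$ tensor. Logarithmic factors are omitted.

| Method | Examples | Inputs | Labels | Tensor |
|---|---|---|---|---|
| Trace norms [1] | $rn^2$ | general | arbitrary, bounded | bounded entries |
| Sum of squares [4] | $r_*^2n^{3/2}$ | single entries | perturbed low rank | incoherent terms of total weight $r_*$ |
| Spectral [5] | $rn^{3/2}$ | single entries | exact | not spiky, well conditioned |
| Wedge sampling [7] | $r^2n$ | pairs and single entries | exact or Gaussian noise | incoherent, well conditioned |
| **This paper, $m=2$** | $r^2n$ | general | arbitrary | bounded mean square entry |

In this paper we show that nearly linear sample complexity is attainable in polynomial time under the input assumptions of [1], with no model for the labels. No special sampling design is needed, because MLMTL data already come grouped by task. To our knowledge, this is the first such guarantee below the $n^{3/2}$ scale.

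Without a label model, there is no fixed signal subspace to estimate in a first stage. The relevant feature directions are those of the risk gradient, and they change with the predictor. We therefore learn a subspace and a predictor simultaneously. The analysis only requires the subspace to capture the gradients encountered along the way, so no spectral gap is needed.

We also study the trade-off between the number of tasks and the number of examples per task. For large $m$, our bound is minimax optimal up to logarithms for all dimensions and ranks. For smaller $m$ it has an additional term, which we match by low-degree evidence.

## 2 Estimators for task imputation

Each task $t=(p,q)\in[P]\times[Q]$ has a distribution $P_t$ of examples $(x,y)$ with $x\in\mathbb R^d$. As in [1], we assume that for every task
$$\mathbb E[xx^\top]\preceq\frac{\kappa}{d}I,\qquad \|x\|\le R\ \text{ almost surely}.\tag{1}$$
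Put $\bar d=\max(1,R^2d/\kappa)$. The bounds quoted above take $\kappa=R=1$, so that $\bar d=d$.

The loss $\ell(z,y)$ is convex and $\Lambda$-Lipschitz in $z$, with $\mathbb E|\ell(0,y)|<\infty$. We write $\ell'$ for a subgradient in $z$. We observe a uniformly random set $S$ of $s$ tasks, with $m$ independent examples from each.

For a tensor $\mathcal W\in\mathbb R^{d\times P\times Q}$ with fibers $w_t$, let $L_t(w)=\mathbb E_{P_t}\ell(\langle x,w\rangle,y)$ and
$$L(\mathcal W)=\frac1{PQ}\sum_tL_t(w_t),\qquad L^\circ(\mathcal W)=\frac1{PQ-s}\sum_{t\notin S}L_t(w_t).$$
The first is the risk studied in [1]. The second, defined for $s<PQ$, is the *imputation risk*.

Write $(n_1,n_2,n_3)=(d,P,Q)$ and $N=dPQ$. We compete with every $\mathcal W^*$ such that
$$\operatorname{rank}W^*_{(j)}\le r_j\quad(j=1,2,3),\qquad\|\mathcal W^*\|_F\le B\sqrt N,\tag{2}$$
where $W^*_{(j)}$ is the mode-$j$ unfolding. This includes the tensors with entries bounded by $B$ considered in [1]. Without loss of generality, $1\le r_j\le n_j$ and $r_1\le r_2r_3$. We put $\bar r=\sqrt{r_2r_3}$. For matrices, $\|\cdot\|$ is the operator norm.

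### 2.1 Existing estimators

Theorem 1 and Corollary 3 of [1] give the scaled latent trace norm an excess risk whose leading term is
$$\tilde O\left(\Lambda B\sqrt{\frac{\kappa N}{ms}\min_j\frac{r_j}{n_j}}\right).\tag{3}$$
Dependence on the product $ms$ alone is appropriate when every task is observed, or when each example comes from an independently drawn task. For a small random set $S$ it cannot hold for all $m$: the bound (3) tends to zero as $m\to\infty$, whereas Theorem 2 below gives a positive lower bound. We therefore keep $m$ and $s$ separate.

Li and Zhang [8] obtain minimax rates for task imputation in well-specified linear models. They assume a structured set of observed tasks, eigenvalue conditions, and enough data to fit each observed task separately. Products of two examples from one task were used to estimate a fixed subspace by Kong et al. [9], by Cao, Liang and Valiant [10], and in [7]. We use the same device on gradients.

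### 2.2 A new estimator

Replace $x$ by $\sqrt{d/\kappa}\,x$, the tensor $\mathcal W$ by $\mathcal W/(B\sqrt d)$, and $\ell(z,y)$ by $\ell(B\sqrt\kappa z,y)/(\Lambda B\sqrt\kappa)$. This divides every risk by $\Lambda B\sqrt\kappa$ and gives
$$\Lambda=1,\qquad\mathbb E[xx^\top]\preceq I,\qquad\|x\|^2\le\bar d,\qquad\|\mathcal W^*\|_F^2\le PQ.\tag{4}$$
We describe the estimator in these units. Given $m\ge2$ and $\epsilon\in(0,1]$, set
$$k=\lceil r_1/\epsilon^2\rceil,\quad\lambda=2\log\frac{\bar d(d+P+Q)}{\epsilon},\quad\mu=\lfloor m/2\rfloor,\quad T=\lceil s/2\rceil,\quad\bar T=\frac{T}{\min(P,Q)},$$
$$\omega=1+\frac k\mu,\quad\psi=1+\frac{\sqrt k}\mu,\quad\beta^2=16\Big(1+\frac{k}{\mu\epsilon}+\frac{k}{\mu^2\epsilon^2}\Big),\quad\frac1\theta=7\Big(1+\frac{\bar d}\mu\Big)\Big(\lambda+\frac k\mu\Big).$$
For a symmetric matrix $X$, let $\Theta(X)=e^X/\operatorname{tr}e^X$. For any matrix $Z$, let $[Z]=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$.

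**The task learner.** This component stores a list of pairs $(v_j,t_j)$, with $v_j\in\mathbb R^d$ and distinct tasks $t_j=(p_j,q_j)$. Let $\mathcal D$ be the tensor whose fiber at $t_j$ is $v_j$ and whose other fibers vanish. With $E_t=e_pe_q^\top$, define
$$D(v)=\sum_j\langle v_j,v\rangle E_{t_j},\qquad M=\sum_{j<j'}\langle v_j,v_{j'}\rangle\,E_{t_j}\otimes E_{t_{j'}}.$$
There are three variants. Each has a statistic $X$, a scale $G$ and a complexity.

1. Take $X=[D_{(2)}]/\alpha$, with
$$\alpha^2=\beta^2+\frac{2T}\lambda\Big(\frac\omega P+\frac1Q\Big),\qquad G=3\lambda\alpha\sqrt{r_2PQ},\qquad\mathcal C_1=r_2\Big(P+Q+\frac{Qk}m\Big).$$
2. Exchange modes 2 and 3 in variant 1. The complexity is $\mathcal C_2=r_3(P+Q+Pk/m)$.
3. Take the block diagonal matrix $X=\alpha^{-1}[D_{(2)}]\oplus\alpha^{-1}[D_{(3)}]\oplus\zeta^{-1}[M]$, with
$$\alpha^2=\beta^2+\frac{2\bar T\omega}\lambda,\qquad\zeta=20(\lambda\beta^2+\bar T\psi),\qquad G^2=6\bar r\lambda\zeta PQ+\bar r^2\omega T,$$
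$$\mathcal C_3=\bar r(P+Q)\Big(1+\frac{\sqrt k}m\Big)+\frac{\bar r^2k}m.$$

We use a variant attaining $\mathcal C=\min(\mathcal C_1,\mathcal C_2,\mathcal C_3)$. Appending $(v,t)$ to the list adds $D(v)\otimes E_t$ to $M$. Thus in every variant it changes $X$ by a matrix $Y_t(v)$ that is linear in $v$. The task learner proposes the vector $z(t)\in\mathbb R^d$ defined by
$$\langle z(t),v\rangle=-\frac G\lambda\langle\Theta(X),Y_t(v)\rangle\quad\text{for all }v.\tag{5}$$

**One run.** Start with an empty list and $\Gamma=0\in\mathbb R^{d\times d}$. On a sequence of distinct tasks $t_1,t_2,\dots$, round $i$ proceeds as follows.

1. Let $A_i$ project onto $\min(k,d)$ eigenvectors of $\Gamma$ with the largest eigenvalues. Let $z_i(\cdot)$ be given by (5). The current predictor is $w_i(t)=A_iz_i(t)$.
2. Let $h_i$ and $h_i'$ be the averages of $\ell'(\langle x,w_i(t_i)\rangle,y)\,x$ over two disjoint sets of $\mu$ examples of task $t_i$.
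3. Add $\frac\theta2(I-A_i)(h_ih_i'^\top+h_i'h_i^\top)(I-A_i)$ to $\Gamma$.
4. Put $z_i=z_i(t_i)$ and $\hat z_i=z_i/\|z_i\|$, with $\hat z_i=0$ if $z_i=0$. Append $(v_i,t_i)$ to the list, where
$$v_i=\tfrac12\big(A_ih_i\,\mathbf 1\{\|A_ih_i\|\le\beta\}+\epsilon\hat z_i\big).$$
5. If now $\|X\|>2\lambda$, empty the list. The matrix $\Gamma$ is kept.

**The output.** For each task $t$, put $S\setminus\{t\}$ in random order, perform a run on its first $T-1$ members, and set $\hat w_t=\frac1T\sum_{i=1}^Tw_i(t)$. These fibers form $\hat{\mathcal W}$.

The computation takes polynomially many arithmetic operations, subgradient evaluations, and eigendecompositions of matrices of order at most $(d+P+Q)^2$.

Several ingredients have precedents. Matrix exponential weights are standard in online PCA [11]. Deriving a matrix predictor from a potential on sufficient statistics follows Foster, Rakhlin and Sridharan [12]. The matrix $M$ is of the kind used to refute random 3-CSPs [4, 13]. The term $\epsilon\hat z_i$ is a norm penalty that absorbs gradient errors, as in robust unconstrained online learning [14]. The output step is a leave-one-out form of online-to-batch conversion [15].

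## 3 Theory for task imputation

We analyze a *reference run* on a uniformly random sequence of $T$ distinct tasks. Let $\mathbb E_i$ denote expectation conditional on the earlier rounds and on the index $t_i$, and put $g_i=\mathbb E_ih_i$. Let $\Pi$ be an orthogonal projector of rank $r_1$ whose range contains all fibers of $\mathcal W^*$. Define
$$\mathrm{Reg}=\mathbb E\sum_{i=1}^T\langle v_i,z_i-w^*_{t_i}\rangle,\qquad\mathrm{Res}=\frac1T\sum_{i=1}^T\mathbb E\|\Pi(I-A_i)g_i\|^2.$$
The first is the regret of the task learner. The second measures the relevant part of the gradient that the learned subspace misses. Together they control the excess risk.

**Lemma 1.** *Under (4),*
$$\mathbb E\big[L(\hat{\mathcal W})-L(\mathcal W^*)\big]\le\frac{2\,\mathrm{Reg}}T+\sqrt{\mathrm{Res}}+2\epsilon.$$
*The same bound holds for $L^\circ$.*

The proof is in Appendix A. Bounding the two quantities gives our main result, which is proved in Appendix B. Below, $C$ denotes a sufficiently large absolute constant.

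**Theorem 1.** *Assume (1), and let $m\ge2$, $\epsilon\in(0,1]$ and $k=\lceil r_1/\epsilon^2\rceil$. Suppose that*
$$s\ge\frac{C\lambda^2}{\epsilon^2}\left(\mathcal C+\frac{r_1\bar d}m\Big(1+\frac km\Big)\right),\tag{6}$$
*where*
$$\mathcal C=\min\left\{r_2\Big(P+Q+\frac{Qk}m\Big),\ \ r_3\Big(P+Q+\frac{Pk}m\Big),\ \ \bar r(P+Q)\Big(1+\frac{\sqrt k}m\Big)+\frac{\bar r^2k}m\right\}.$$
*Then for every $\mathcal W^*$ satisfying (2),*
$$\mathbb E\big[L(\hat{\mathcal W})-L(\mathcal W^*)\big]\le5\Lambda B\sqrt\kappa\,\epsilon.\tag{7}$$
*The same bound holds for $L^\circ$.*

We record three consequences, each under (1), (2) and $m\ge2$.

**Corollary 1** (Two examples per task). *The bound (7) holds if*
$$s\ge\frac{C\lambda^2r_1}{\epsilon^4}\big(r_1\bar d+\min(r_2,r_3)(P+Q)\big).$$

**Corollary 2** (Many examples per task). *If $m\ge r_1/\epsilon^2$, the bound (7) holds if*
$$s\ge\frac{C\lambda^2}{\epsilon^2}\Big(\min(r_2,r_3)(P+Q)+\frac{r_1\bar d}m\Big).$$

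**Corollary 3** (Any number of examples per task). *If $r_1=r_2=r_3=r$ and $r^2\le P+Q$, the bound (7) holds if*
$$s\ge C\lambda^2\left(\frac{r(P+Q)}{\epsilon^2}+\frac{r\bar d}{m\epsilon^2}+\frac{r^2(\bar d+P+Q)}{m^2\epsilon^4}\right).\tag{8}$$

*Proof.* The first two corollaries follow from $\mathcal C\le\min(\mathcal C_1,\mathcal C_2)$ and $k\le2r_1/\epsilon^2$. For the third, (8) and $s\le PQ$ imply $k\le P+Q$. Hence $r\sqrt k\le P+Q$, and
$$\mathcal C_3\le r(P+Q)\big(1+2\sqrt k/m\big)\le2r(P+Q)\big(1+k/m^2\big).\qquad\square$$

For $\bar d=d=P=Q=n$, solving (8) for $\epsilon$ gives the rate in the abstract. It can be written as
$$\sqrt{\frac{rn}s}+\sqrt{\frac{r\sqrt{ns}}{ms}}.$$
The first term is the cost of observing only some of the tasks. In the second, the factor $rn^2$ of (3) has become $r\sqrt{ns}$. This is always at most $rn^{3/2}$, and it is nearly linear in $n$ when $s$ is.

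## 4 Lower bounds

The lower bounds already hold in the *completion design*. There $x$ is uniform on $\{e_1,\dots,e_d\}$, the labels are $\pm1$, the loss is $|z-y|$, and $\mathcal W^*$ has entries in $[-1,1]$. Thus $\kappa=R=\Lambda=B=1$ and $\bar d=d$.

### 4.1 All estimators

**Theorem 2.** *Let $s<PQ$ and*
$$\epsilon_0=\frac1{16}\min\left\{1,\ \max\left(\sqrt{\frac{\min(r_2,r_3)\max(P,Q)}s},\ \sqrt{\frac{r_1d}{ms}}\right)\right\}.$$
*In the completion design, every estimator has worst-case expected excess risk at least $\epsilon_0$ for $L^\circ$, and at least $\epsilon_0-2s/(PQ)$ for $L$. This remains true for the bounded loss $\min(|z-y|,2)$.*

The proof is in Appendix C. It follows that Corollary 2 is minimax optimal up to logarithms for the imputation risk, whatever the dimensions and ranks. The same holds for $L$ when $s\le\epsilon PQ$.

### 4.2 Efficient estimators

We relate the last term of (8) to a testing problem $\mathrm{XOR}(s,m,\gamma)$. The data are $s$ random tasks with $m$ examples each, in the completion design. Under the null hypothesis, the labels are independent uniform signs. Under the alternative, uniform sign vectors $a,b,c$ are drawn. The labels are then independent, and a label at input $e_j$ of task $(p,q)$ has mean $\gamma a_jb_pc_q$. The *advantage* of a test is the difference between its probabilities of rejecting the null under the two hypotheses.

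**Theorem 3.**

*(a) Let $r\le\min(d,P,Q)$, $s\le PQ/2$ and $\epsilon\le1/(64\log2N)$. Suppose that an estimator using $s$ tasks has expected excess imputation risk at most $\epsilon$ on every instance of the completion design with ranks at most $(r,r,r)$. Put $\gamma=16\epsilon\sqrt{\log(2N)/r}$. Then one call to the estimator and polynomial additional work give a test for $\mathrm{XOR}(2s,m,\gamma)$ with advantage at least*
$$\frac1{512\log2N}-\frac{8r^2}{s\epsilon^2}.$$

*(b) For any $s,m,\gamma$, put $\nu=sm^2\gamma^4/d$, and suppose that $D^2\le PQ$ and $D^3\nu\le1$. Let $F$ be a polynomial of degree at most $D$ in the labels of $\mathrm{XOR}(s,m,\gamma)$, with coefficients depending arbitrarily on the tasks and inputs. Then*
$$|\mathbb E_{\rm alt}F-\mathbb E_{\rm null}F|\le3(D^3\nu)^{1/4}\sqrt{\mathbb E_{\rm null}F^2}.$$

The proof is in Appendix D. To interpret the theorem, let $d,P,Q$ be polynomially related and $r^2\le P+Q$. Suppose that an estimator as in (a) works with
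$$s\le N^{-c}\,\frac{r^2d}{m^2\epsilon^4}$$
for a constant $c>0$. Theorem 2 forces $r^2/(s\epsilon^2)=O(r/(P+Q))$, so the test has advantage $\Omega(1/\log N)$. By (b), polynomials of degree $N^{c'}$, for some $c'>0$, have polynomially small normalized advantage on the same problem.

A polynomial-time estimator of this kind would therefore violate the usual low-degree prediction [16]. This is evidence of hardness and not an unconditional lower bound. If the prediction holds, all three terms of (8) are necessary up to $N^{o(1)}$ factors in this range when $d\ge\max(P,Q)$.

## 5 Discussion

A second example from each task lets a learner estimate the second moment of the population gradients without bias. We have shown that this suffices for nearly linear sample complexity in polynomial time, with no label model and no spectral assumptions. In the setting of the abstract, further examples reduce the required number of tasks until $m$ is about $\sqrt r/\epsilon$, where the minimax rate is reached.

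The results have some limitations. The guarantee is in expectation, whereas the corollaries of [1] are stated with high probability. The estimator takes rank bounds as input, and its output need not have low rank. It never uses a task's own data to predict that task, so the methods of [1] remain appropriate when all tasks are observed and only the feature mode has low rank. Finally, for small $m$ our bounds do not match in general when the ranks are unequal or $d$ is much smaller than $\max(P,Q)$.

## References

[1] K. Wimalawarne, M. Sugiyama, R. Tomioka. Multitask learning meets tensor factorization: task imputation via convex optimization. NIPS, 2014.

[2] B. Romera-Paredes, H. Aung, N. Bianchi-Berthouze, M. Pontil. Multilinear multitask learning. ICML, 2013.

[3] N. Ghadermarzy, Y. Plan, Ö. Yilmaz. Near-optimal sample complexity for convex tensor completion. Information and Inference, 2019.

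[4] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

[5] A. Montanari, N. Sun. Spectral algorithms for tensor completion. Comm. Pure Appl. Math., 2018.

[6] D. Foster, A. Risteski. Sum-of-squares meets square loss: fast rates for agnostic tensor completion. COLT, 2019.

[7] H. Luo, A. Ma, L. Stephan, Y. Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869, 2026.

[8] S. Li, L. Zhang. Multi-dimensional domain generalization with low-rank structures. arXiv:2309.09555, 2023.

[9] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML, 2020.

[10] S. Cao, P. Liang, G. Valiant. One-sided matrix completion from two observations per row. ICML, 2023.

[11] M. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. JMLR, 2008.

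[12] D. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. COLT, 2018.

[13] A. Coja-Oghlan, A. Goerdt, A. Lanka. Strong refutation heuristics for random k-SAT. Combin. Probab. Comput., 2007.

[14] J. Zhang, A. Cutkosky. Unconstrained robust online convex optimization. arXiv:2506.12781, 2025.

[15] N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. IEEE Trans. Inform. Theory, 2004.

[16] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

## A Proof of Lemma 1

**Reduction to the reference run.** For fixed $t$, the run defining $\hat w_t$ uses a uniformly random sequence of distinct tasks other than $t$. This is also true conditionally on $t\notin S$. If $t$ is uniform, then $(t_1,\dots,t_{i-1},t)$ has the law of the first $i$ tasks of the reference run.

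By Jensen's inequality and the subgradient inequality, the expected excess risk for either $L$ or $L^\circ$ is therefore at most
$$\frac1T\sum_{i=1}^T\mathbb E\langle g_i,A_iz_i-w^*_{t_i}\rangle=\frac1T\sum_{i=1}^T\mathbb E\Big[\langle A_ig_i,z_i-w^*_{t_i}\rangle-\langle\Pi(I-A_i)g_i,w^*_{t_i}\rangle\Big].\tag{9}$$
Each $t_i$ is marginally uniform, so $\mathbb E\|w^*_{t_i}\|^2\le1$. By Cauchy–Schwarz, the second term contributes at most $\sqrt{\mathrm{Res}}$.

**Moments.** Each vector $\phi=\ell'x$ averaged in step 2 satisfies $\|\phi\|^2\le\bar d$ and $\mathbb E_i\phi\phi^\top\preceq I$. Dropping the round index, $h$ and $h'$ are conditionally independent and identically distributed, and
$$\|g\|\le1,\quad\mathbb E_ihh^\top\preceq I,\quad\mathbb E_i(h-g)(h-g)^\top\preceq\frac I\mu,\quad\mathbb E_i\|h-g\|^2\le\frac{\bar d}\mu.\tag{10}$$

**Truncation.** Let $\pi$ be the conditional probability that $\|Ah\|>\beta$. Since $\beta\ge2$, this event implies $\|A(h-g)\|>\beta/2$. As $\operatorname{tr}A\le k$, Markov's inequality gives $\pi\le4k/(\mu\beta^2)$. By the choice of $\beta$, we have $\pi\le\epsilon/4$ and $\pi/\mu\le\epsilon^2/4$.

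Put $e=\mathbb E_i[Ah\,\mathbf 1\{\|Ah\|>\beta\}]$. Write $h=g+(h-g)$, pair $e$ with a unit vector, and apply Cauchy–Schwarz and (10). This gives
$$\|e\|\le\pi+\sqrt{\pi/\mu}\le\epsilon.$$
Now $Ag=2\mathbb E_iv+e-\epsilon\hat z$, and $\langle e-\epsilon\hat z,z\rangle\le0$. Hence
$$\langle Ag,z-w^*_{t_i}\rangle\le2\,\mathbb E_i\langle v,z-w^*_{t_i}\rangle+2\epsilon\|w^*_{t_i}\|.$$
Substituting this into (9) proves the lemma. $\square$

## B Proof of Theorem 1

We work under (4) and prove that
$$\mathrm{Res}\le r_1\Big(\frac\lambda{\theta T}+\frac3k\Big),\tag{11}$$
$$\mathrm{Reg}\le3G.\tag{12}$$

Let $f(X)=\log\operatorname{tr}e^X$. For symmetric matrices $X$ and $Y$,
$$f(X+Y)\le f(X)+\langle\Theta(X),Y+Y^2\rangle+2\|Y\|\,\mathbf 1\{\|Y\|>1\}.\tag{13}$$
If $\|Y\|\le1$, this follows from the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, together with $e^Y\preceq I+Y+Y^2$ and $\log(1+u)\le u$. Otherwise it follows from $f(X+Y)\le f(X)+\|Y\|$ and $\langle\Theta(X),Y\rangle\ge-\|Y\|$.

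### Proof of inequality (11)

Fix a round. Put $\bar A=I-A$, let $\Delta$ be the increment of $\Gamma$, and let $\Theta=\Theta(\Gamma)$ before the update. The matrix $\Theta$ is positive semidefinite with trace one, and $\bar A$ removes its $\min(k,d)$ largest eigenvalues. Thus $K=\bar A\Theta\bar A$ satisfies $\|K\|\le1/k$ and $\operatorname{tr}K\le1$.

Conditional independence of $h$ and $h'$ gives
$$\mathbb E_i\Delta=\theta\bar Agg^\top\bar A,\qquad\text{so}\qquad\mathbb E_i\langle\Theta,\Delta\rangle=\theta g^\top Kg\le\theta/k.\tag{14}$$
Every real square matrix $J$ satisfies $((J+J^\top)/2)^2\preceq(JJ^\top+J^\top J)/2$. Applying this to $J=\bar Ahh'^\top\bar A$ and using (10),
$$\mathbb E_i\langle\Theta,\Delta^2\rangle\le\theta^2\,\mathbb E_i\|h'\|^2\;\mathbb E_i[h^\top Kh]\le\theta^2\Big(1+\frac{\bar d}\mu\Big)\Big(\frac1k+\frac1\mu\Big)\le\frac\theta k.$$

Changing one example changes $\|h-g\|$ by at most $2\sqrt{\bar d}/\mu$. By McDiarmid's inequality and (10), with conditional probability at least $1-e^{-\lambda}$,
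$$\|h\|\le1+(1+\sqrt{2\lambda})\sqrt{\bar d/\mu}.$$
Since $\lambda\ge1$, this implies $\|h\|^2\le7\lambda(1+\bar d/\mu)\le1/\theta$. The same holds for $h'$. We always have $\|\Delta\|\le\theta\|h\|\|h'\|\le\theta\bar d$. So the last term of (13) has conditional mean at most $4\theta\bar de^{-\lambda}$. This is at most $\theta/k$, because $e^\lambda\ge8\bar dd/\epsilon^2\ge4\bar dk$.

Summing (13) over the rounds, the final matrix $\Gamma$ satisfies $\mathbb Ef(\Gamma)\le\log d+3\theta T/k$. By (14),
$$\theta T\cdot\mathrm{Res}=\mathbb E\langle\Pi,\Gamma\rangle\le r_1\,\mathbb Ef(\Gamma).$$
Since $\log d\le\lambda$, inequality (11) follows. $\square$

### Proof of inequality (12)

We have $vv^\top\preceq\frac12(Ahh^\top A+\hat z\hat z^\top)$. Together with (10), this gives
$$\|v\|\le\beta,\quad\mathbb E_i\|v\|^2\le\omega,\quad\mathbb E_ivv^\top\preceq I,\quad\mathbb E_ivv^\top\preceq\Sigma+I/\mu,\tag{15}$$
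where $\Sigma=\frac12(Agg^\top A+\hat z\hat z^\top)$ is positive semidefinite with trace at most one.

Let $\mathcal H_i$ be the history before $t_i$ is drawn. Since $i-1\le PQ/2$, each task has probability at most $2/(PQ)$ given $\mathcal H_i$. Hence each value of $p_i$ has conditional probability at most $2/P$, and each value of $q_i$ at most $2/Q$.

Write $Y_i=Y_{t_i}(v_i)$. Step 5 ensures that $\|X\|\le2\lambda$ at the start of every round. We verify below that each variant has the following properties.

- **(i)** $\|Y_i\|\le1$.
- **(ii)** $\|\mathbb E[Y_i^2\mid\mathcal H_i]\|\le\lambda/T$.
- **(iii)** There is a function $\chi(v,t)\ge0$ with $\mathbb E\sum_{i=1}^T\chi(v_i,t_i)\le G$ such that every list with $\|X\|\le3\lambda$ satisfies
$$|\langle\mathcal D,\mathcal W^*\rangle|\le G+\sum_j\chi(v_j,t_j).$$

**The properties imply (12).** Divide the rounds into epochs, each ending when the list is emptied or the run ends. Let $\Theta_i$ be the value of $\Theta(X)$ at the start of round $i$.

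Consider an epoch $J$, and let $X$ be its final statistic, before any emptying. By (i), $\|X\|\le3\lambda$. By (5), (13), (i) and (iii),
$$\sum_{i\in J}\langle v_i,z_i-w^*_{t_i}\rangle\le\Big[G-\frac G\lambda\big(f(X)-f(0)\big)\Big]+\sum_{i\in J}\Big(\frac G\lambda\langle\Theta_i,Y_i^2\rangle+\chi(v_i,t_i)\Big).$$
The order of $X$ is at most $(d+P+Q)^2$, so $f(0)\le\lambda$. The spectrum of $X$ is symmetric about zero, so $f(X)\ge\max(f(0),\|X\|)$.

The bracket is therefore at most $G$. It is nonpositive if the epoch ends with $\|X\|>2\lambda$, which holds for every epoch except possibly the last. Summing over the epochs and taking expectations, (ii) and (iii) give $\mathrm{Reg}\le G+G+G$.

**Variants 1 and 2.** By symmetry it suffices to treat variant 1. The increment of $D_{(2)}$ is $Z=e_p(v\otimes e_q)^\top$. It has norm at most $\beta\le\alpha$, which proves (i). Moreover,
$$ZZ^\top=\|v\|^2e_pe_p^\top,\qquad Z^\top Z=vv^\top\otimes e_qe_q^\top.$$
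Using (15) and then averaging over $t_i$,
$$\big\|\mathbb E\big[[Z]^2\mid\mathcal H_i\big]\big\|\le\max(2\omega/P,\,2/Q).\tag{16}$$
This is at most $\lambda\alpha^2/T$, which proves (ii). The trace norm of $W^*_{(2)}$ is at most $\sqrt{r_2PQ}$, so (iii) holds with $\chi=0$.

**Variant 3.** The first two blocks satisfy (i) because $\beta\le\alpha$. They satisfy (ii) by (16) and its analogue for mode 3, since $2\omega/\min(P,Q)\le\lambda\alpha^2/T$.

For the third block, let $U$ and $V$ be orthogonal projectors on $\mathbb R^P$ and $\mathbb R^Q$. Then
$$\begin{aligned}\Big\|\sum_jv_j\otimes Ue_{p_j}\otimes Ve_{q_j}\Big\|_F^2&=\sum_{j,j'}\langle v_j,v_{j'}\rangle U_{p_jp_{j'}}V_{q_jq_{j'}}\\&\le2\|U\|_F\|V\|_F\|M\|+\sum_j\|v_j\|^2U_{p_jp_j}V_{q_jq_j},\end{aligned}\tag{17}$$
because the terms with $j\ne j'$ sum to $2\operatorname{vec}(U)^\top M\operatorname{vec}(V)$.

First take $U$ and $V$ of rank one. The tasks in the list are distinct, so the last sum is at most $\beta^2$. At the start of a round $\|M\|\le2\lambda\zeta$. Therefore, for every $u\in\mathbb R^d$,
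$$\|D(u)\|^2\le(4\lambda\zeta+\beta^2)\|u\|^2\le5\lambda\zeta\|u\|^2.\tag{18}$$
The increment $Z=D(v)\otimes E_t$ of $M$ thus satisfies $\|Z\|^2\le5\lambda\zeta\beta^2\le\zeta^2$. This proves (i).

For (ii), note that the linear map on symmetric matrices sending $uu^\top$ to $D(u)D(u)^\top$ preserves the positive semidefinite order. It sends $I$ to $D_{(2)}D_{(2)}^\top$, and $\|D_{(2)}\|\le2\lambda\alpha$ at the start of a round. Apply this map to the last inequality of (15), and use (18) on the eigenvectors of $\Sigma$. We obtain
$$\|\mathbb E_iD(v)D(v)^\top\|\le\Xi:=5\lambda\zeta+4\lambda^2\alpha^2/\mu.$$
The same bound holds for $\mathbb E_iD(v)^\top D(v)$, using $D_{(3)}$.

Now $ZZ^\top=D(v)D(v)^\top\otimes e_pe_p^\top$ and $Z^\top Z=D(v)^\top D(v)\otimes e_qe_q^\top$. Averaging over $t_i$ gives
$$\big\|\mathbb E\big[[Z]^2\mid\mathcal H_i\big]\big\|\le\frac{2\Xi}{\min(P,Q)}=\frac\lambda T\Big(10\bar T\zeta+\frac{8\lambda\bar T\alpha^2}\mu\Big).$$
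The first term in parentheses is at most $\zeta^2/2$. Since $\omega/\mu\le\psi^2$, the second is at most
$$8\lambda\bar T\beta^2+16\bar T^2\psi^2\le16(\lambda\beta^2+\bar T\psi)^2=\zeta^2/25.$$
This proves (ii).

For (iii), choose $U$ and $V$ of ranks $r_2$ and $r_3$ whose ranges contain the column spaces of $W^*_{(2)}$ and $W^*_{(3)}$. Set
$$\chi(v,t)=\frac{PQ}{2G}\|v\|^2U_{pp}V_{qq}.$$
If $\|X\|\le3\lambda$, then Cauchy–Schwarz and (17) give
$$\langle\mathcal D,\mathcal W^*\rangle^2\le6\bar r\lambda\zeta PQ+2G\sum_j\chi(v_j,t_j)\le\Big(G+\sum_j\chi(v_j,t_j)\Big)^2.$$
Each $t_i$ is marginally uniform, so (15) gives $\mathbb E\sum_i\chi(v_i,t_i)\le T\omega\bar r^2/(2G)\le G$. This proves (iii). $\square$

### Completing the proof

We use $\mu\ge m/3$ and $k\le2r_1/\epsilon^2$ throughout. The symbol $\lesssim$ hides absolute constants.

Since $r_1\le r_2r_3\le\min\{r_2Q,\ r_3P,\ \bar r(P+Q)\}$, we have $r_1(1+k/m)\le\mathcal C$. Hence
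$$\frac{k\lambda}\theta\lesssim\frac{\lambda^2r_1}{\epsilon^2}\Big(1+\frac{\bar d}m\Big)\Big(1+\frac km\Big)\le\frac{\lambda^2}{\epsilon^2}\Big(\mathcal C+\frac{r_1\bar d}m\Big(1+\frac km\Big)\Big).$$
Thus (6) implies $T\ge k\lambda/\theta$, and (11) gives $\mathrm{Res}\le4r_1/k\le4\epsilon^2$.

Next, $\epsilon^2\beta^2=16(\epsilon^2+k\epsilon/\mu+k/\mu^2)$. This is at most $32\omega$. It is also at most $48\bar r\psi^2$, because $\epsilon\sqrt k\le\sqrt{2r_1}\le\sqrt2\,\bar r$.

In variant 1,
$$G^2=9\lambda^2r_2PQ\beta^2+18\lambda Tr_2(P+\omega Q).$$
Here $r_2(P+\omega Q)\le3\mathcal C_1$, and consequently $r_2PQ\omega\le9\mathcal C_1^2$. Variant 2 is symmetric. In variant 3,
$$G^2=120\lambda^2\bar rPQ\beta^2+120\lambda T\bar r\psi\max(P,Q)+\bar r^2\omega T.$$
Here $\bar r\psi(P+Q)\le3\mathcal C_3$ and $\bar r^2\omega\le3\mathcal C_3$. So for the chosen variant,
$$G^2\lesssim\lambda^2\mathcal C^2/\epsilon^2+\lambda T\mathcal C.$$
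By (6), $G\le\epsilon T/6$. Lemma 1 and (12) now bound the excess risk by $\epsilon+2\epsilon+2\epsilon$. Undoing the normalization gives (7). $\square$

## C Proof of Theorem 2

Let $\operatorname{clip}$ be the projection onto $[-1,1]$. For $y=\pm1$, both losses satisfy
$$\ell(z,y)\ge1-y\operatorname{clip}(z),\quad\text{with equality if }|z|\le1.\tag{19}$$

Let $\xi$ be one of the two square roots in the theorem, and put $\delta=\min(1,\xi)/8$. We partition the entries of the tensor into blocks, give each block an independent uniform sign, and let $\mathcal W^*$ equal that sign on the block. We repeatedly split a set of size $n$ into $r\le n$ groups, each of size at most $2n/r$.

**The first root.** Assume $P\ge Q$, and put $r=\min(r_2,r_3)$. Split $[Q]$ into $r$ groups. The blocks are the sets $[d]\times\{p\}\times(\text{group})$, so the multilinear rank is at most $(1,r,r)$.

For each task, independently draw one sign whose mean is $\delta$ times the sign of its block. Let $P_t$ give this label to every input. Conditionally on $t\notin S$, the expected number of observed tasks in the block of $t$ is at most $2s/(rP)\le8/\xi^2$.

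**The second root.** Split $[P]$ into $r_2$ groups and $[Q]$ into $r_3$ groups. Merge the resulting $r_2r_3$ rectangles into $r_1$ classes, each containing at most $8PQ/r_1$ tasks. The blocks are the sets $\{j\}\times(\text{class})$, so the multilinear rank is at most $(r_1,r_2,r_3)$.

Labels are independent, with mean $\delta$ times the sign of their block. Conditionally on $t\notin S$, the expected number of examples in the block of an entry $(j,t)$ is at most $8ms/(r_1d)=8/\xi^2$.

**The bound.** Fix an entry $(j,t)$ and condition on $t\notin S$. Let $\sigma$ be the sign of its block and $F$ the clipped prediction at this entry.

Given the observed tasks, the inputs and the other block signs, the data depend on $\sigma$ only through $n_0$ independent signs of mean $\delta\sigma$, where $\mathbb En_0\le8/\xi^2$. Each contributes $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$ to the Kullback–Leibler divergence between the two values of $\sigma$. Pinsker's and Jensen's inequalities give
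$$\mathbb E[\sigma F]\le\mathbb E\sqrt{2\delta^2n_0}\le4\delta/\xi\le\tfrac12.$$

By (19), the expected excess loss at this entry is at least $\delta(1-\mathbb E[\sigma F])\ge\delta/2$. Conditionally on $t\in S$, it is at least $-1$. Averaging over entries gives $\delta/2$ for $L^\circ$ and at least $\delta/2-2s/(PQ)$ for $L$. The worst case is at least the average over these random instances. $\square$

## D Proof of Theorem 3

### Proof of part (a)

**The test.** Put $H=2\sqrt{r\log2N}$, so that $\gamma=8\epsilon H/r$. Under the alternative, write $\mathcal U_1=a\otimes b\otimes c$. The test draws independent random rank-one sign tensors $\mathcal U_2,\dots,\mathcal U_r$ and chooses a random half $S$ of the $2s$ tasks.

It replaces each label $y$ at an entry $(j,t)$ with $t\in S$ by an independently drawn sign of mean
$$\tfrac12y+\tfrac12\operatorname{clip}\Big(\gamma\sum_{l\ge2}(\mathcal U_l)_{jt}\Big).$$
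It runs the estimator on these data and clips the output entrywise, obtaining a tensor $\mathcal F$.

Let $Z$ be the average of $y\mathcal F_{jt}$ over the first example of each of the other $s$ tasks. The test rejects the null if $Z\ge\epsilon/(2r)=\gamma/(16H)$.

**Correlation under the alternative.** Put $\mathcal U=\sum_l\mathcal U_l$, and let $\mathcal E$ be the event that all entries of $\mathcal U$ lie in $[-H,H]$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le1/(2N)$.

We have $\gamma(H+1)\le2\gamma H=64\epsilon\log2N\le1$. So on $\mathcal E$, clipping does not affect the new labels. Given the tensors, these labels are independent with means $\gamma\mathcal U_{jt}/2$, and $\mathcal U/H$ is an admissible comparator.

Let $\langle\cdot,\cdot\rangle_\circ$ denote the average entrywise product over the tasks outside $S$. The guarantee of the estimator and (19) give
$$\frac\gamma2\,\mathbb E\big[\mathbf 1_{\mathcal E}\langle\mathcal U,\mathcal U/H-\mathcal F\rangle_\circ\big]\le\epsilon.$$
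Also $\mathbb E[\mathbf 1_{\mathcal E}\langle\mathcal U,\mathcal U\rangle_\circ]\ge r-r^2/(2N)\ge r/2$.

Put $\eta_l=\mathbf 1_{\mathcal E}\langle\mathcal U_l,\mathcal F\rangle_\circ$. On $\mathcal E$, the law of the training data depends on the tensors only through $\mathcal U$, so the $\eta_l$ are exchangeable. Therefore
$$\mathbb E\eta_1\ge\frac1r\Big(\frac r{2H}-\frac{2\epsilon}\gamma\Big)=\frac1{4H}.$$

The Gram matrix $K=(\langle\mathcal U_l,\mathcal U_{l'}\rangle_\circ)_{l,l'}$ has unit diagonal. Distinct entries of a random rank-one sign tensor are uncorrelated, so each off-diagonal entry of $K$ has second moment $1/(d(PQ-s))$. This is at most $1/r^2$, because $d\ge r$ and $PQ-s\ge PQ/2\ge r$. Thus $\mathbb E\|K\|\le2$.

Since $\langle\mathcal F,\mathcal F\rangle_\circ\le1$, we have $\sum_l\eta_l^2\le\|K\|$, and hence $\mathbb E\eta_1^2\le2/r$. By Cauchy–Schwarz,
$$\Pr\Big(\eta_1\ge\frac1{8H}\Big)\ge\frac{(1/8H)^2}{2/r}=\frac1{512\log2N}.$$

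**The advantage.** Condition on the tensors, on $S$ and on $\mathcal F$. The held-out tasks are sampled without replacement from the complement of $S$. The terms of $Z$ are bounded by one in absolute value and are nonpositively correlated, so $Z$ has variance at most $1/s$.

The mean of $Z$ is zero under the null and $\gamma\langle\mathcal U_1,\mathcal F\rangle_\circ$ under the alternative. The latter is at least twice the threshold when $\eta_1\ge1/(8H)$. By Chebyshev's inequality, a deviation as large as the threshold has probability at most $4r^2/(s\epsilon^2)$ under each hypothesis. The stated advantage follows. $\square$

### Proof of part (b)

Order the tasks randomly and index the labels by $[s]\times[m]$. Given the tasks and inputs, the monomials $y^I$, for $I\subseteq[s]\times[m]$, are orthonormal under the null. Under the alternative, the conditional mean of $y^I$ is $\gamma^{|I|}\varphi_I$, where
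$$\varphi_I=\mathbb E_{a,b,c}\prod_{(i,l)\in I}a_{j_{il}}b_{p_i}c_{q_i}\in\{0,1\}.$$
By Cauchy–Schwarz,
$$(\mathbb E_{\rm alt}F-\mathbb E_{\rm null}F)^2\le\mathbb E_{\rm null}F^2\sum_{1\le|I|\le D}\gamma^{2|I|}\,\mathbb E\varphi_I.\tag{20}$$

Let $o=o(I)$ be the number of tasks contributing an odd number of labels to $I$. Let $\bar a,\bar b,\bar c$ be the averages of the entries of the sign vectors. Then $\mathbb E\varphi_I$ equals $\mathbb E\bar a^{|I|}$ times the probability that $o$ distinct random cells of $[P]\times[Q]$ meet every row and column an even number of times.

For independent cells, that probability is $\mathbb E(\bar b\bar c)^o$. Independent cells are distinct with probability at least $1-D^2/(2PQ)\ge\frac12$. An average of $n$ uniform signs has $i$th absolute moment at most $(i/n)^{i/2}$, by Khintchine's inequality. Hence, for $|I|\le D$,
$$\gamma^{2|I|}\,\mathbb E\varphi_I\le2u^{|I|}w^{o(I)},\qquad u=\gamma^2\sqrt{D/d},\qquad w=D/\sqrt{PQ}.$$

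The sum over all $I$ factorizes over tasks. Using $\cosh x\le e^{x^2/2}$ and $\tanh x\le x$ for $x\ge0$,
$$\sum_Iu^{|I|}w^{o(I)}\le(\cosh mu+w\sinh mu)^s\le\exp\big(sm^2u^2/2+swmu\big).$$
Here $sm^2u^2=D\nu$, and $swmu=\sqrt{D^3\nu s/(PQ)}\le\sqrt{D^3\nu}$. The exponent is therefore at most $\frac32\sqrt{D^3\nu}\le\frac32$. After removing the empty set, the sum in (20) is at most
$$2\big(e^{\frac32\sqrt{D^3\nu}}-1\big)\le7\sqrt{D^3\nu}.$$
Taking square roots completes the proof. $\square$
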